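# Detecting Strong Ties Optimally with Short Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotabi, Kamath, Kleinberg and Sharma proposed detecting strong ties with motifs larger than triangles. They showed that, in a model with two overlapping planted partitions, the expected number of squares on an edge separates strong ties from weak ones. We determine the smallest error that any classifier can achieve in this model. The result allows any fixed number of partitions and a much wider range of group sizes and densities.

Suppose that a node has on average $\lambda$ neighbors in each of its groups, and that weak ties dominate. The optimal error per strong tie is then $(1+o(1))(1-\theta^2)$, where $\theta$ is the survival probability of a Poisson($\lambda$) branching process. Knowing the labels of all other edges does not lower this value. Over a broad range it is attained by testing whether an edge lies on a short cycle, and we give a sharp criterion for cycles of a fixed length to suffice. At the original parameters, triangles miss a constant fraction of the strong ties, squares have the wrong error exponent, and pentagons are optimal, including the leading constant.

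## 1 Introduction

A social platform records many more acquaintances than close relationships, and it is seldom told which are which. Thus a large observed graph $G_L$ contains a sparse, hidden graph $G_S$ of strong ties. The classical sign of a strong tie is a mutual friend, but when friendships are recorded sparsely, many strong ties have none.

Rotabi et al. [14] found that cycles on four and five nodes help with this problem on Twitter, and they introduced the *double planted model* to explain why. Each of $n$ nodes belongs to two groups of size about $c=\alpha\ln n$. Members of a group are joined with probability $\rho/\sqrt c$, and other pairs with probability $(\ln n)/n$. Their main theorem bounds expected motif counts. An edge between groups lies in fewer than one triangle and fewer than one square on average. An edge inside a group lies in fewer than two triangles, but in at least about $\rho^3\sqrt c$ squares. This leaves open how many edges the squares misclassify, and whether another method could do better.

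**The optimal error.** We answer both questions for $k$ overlapping partitions. Let $\lambda$ be the mean degree of a node inside one group, so that $\lambda=\rho\sqrt c$ above. Theorem 1 shows that the optimal number of mistakes per strong tie is asymptotic to $1-\theta(\lambda)^2$. Informally, a strong tie can be recognized exactly when both of its ends stay in the giant component of their group after the tie is deleted. The theorem covers constant and growing $\lambda$, and groups whose size ranges from barely unbounded to almost linear in $n$. Its lower bound holds even for classifiers that are given the label of every other edge.

**The motifs that reach it.** Theorem 2 shows that a polynomial-time rule, which calls an edge strong if it lies on a short cycle, attains this error over a broad range. Theorem 3 shows that, for $\lambda\to\infty$, cycles of length at most a fixed $\ell\ge4$ are optimal if and only if
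$$\lambda^{\ell-2}/c-\ln\lambda\to\infty .$$
For the parameters of [14] this gives the following values, where $I$ is an explicit function with $0<I<1$ and $I(1)\approx0.544$.

| Classifier | Mistakes per strong tie |
|---|---|
| Triangles | $e^{-\rho^2}+o(1)$ |
| Triangles and squares | $e^{-(I(\rho^2)+o(1))\lambda}$ |
| Triangles, squares and pentagons | $(2+o(1))e^{-\lambda}$ |
| Best possible, even given all other labels | $(2+o(1))e^{-\lambda}$ |

Expected counts do not reveal the gap between squares and pentagons. The gap comes from the rare ties whose ends have unusually few neighbors in their group.

## 2 Related Work

Our results meet three lines of research: (a) cycles as indicators of tie strength, (b) block models with many small communities, and (c) optimal error rates for clustering.

The cycle rule itself is old. Granovetter [10] graded local bridges by the length of the shortest alternative path, and Park, Blumenstock and Macy [12] studied this length empirically. Short cycles have been used to find communities in [1, 13], and Chung and Lu [7] used short paths to separate local edges from random ones. Ding, Wu, Xu and Yang [8] found recovery thresholds for strong ties that form a hidden ring lattice. Our contribution is the exact error of the cycle rule in planted models, and the proof that it cannot be improved.

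For a single partition into small communities, Gösgens and Dreveton [9] recover the partition from the edges that lie in two triangles. At our densities this filter discards a constant fraction of the strong ties. Chin, Mossel, Sohn and Wein [6] study one partition with constant mean degree $D$. In our notation, they show that weak recovery is impossible for $\lambda<1$ and possible for $\lambda>14$. For $c=n^\gamma$ with $\gamma<1/2$, they give an efficient algorithm when $\lambda>D^\gamma(C\log^2D)^{1-\gamma}$. Carpentier, Giraud and Verzelen [4, 5] give low-degree lower bounds and motif-counting algorithms at the corresponding threshold, up to logarithmic factors. These papers ask when a partition can be recovered. We compute the optimal error for edges, with overlapping groups, at every constant $\lambda$, and attain it efficiently when $\lambda>D^\gamma$.

Zhang and Zhou [15] determine the minimax exponent for misclassified nodes. Their upper bound needs $\lambda$ to be much larger than the logarithm of the number of groups, whereas the model of [14] lies in the opposite regime. Like them, we obtain a lower bound by reduction to a local test. The entropy argument in our appendix adapts the chain-rule idea behind the area theorem of coding theory [11].

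## 3 Methods

### 3.1 Prediction Task

We observe a random graph $G_L=(V,E_L)$ with a hidden subgraph $G_S=(V,E_S)$. Edges of $E_S$ are *strong*, and the other edges are *weak*. A *classifier* labels every edge using $G_L$ and, possibly, independent randomness. Its *risk* is
$$R=\frac{E[\text{number of mislabeled edges}]}{E|E_S|}.$$
Calling every edge weak has risk 1. We write $R^*$ for the smallest risk of any classifier.

A *supervised* classifier has more information. When it labels an edge, it is told the labels of all other edges, and which partitions produced each of the other strong ties. The smallest supervised risk $R^*_{\rm sup}$ is at most $R^*$.

### 3.2 Prediction Algorithms

The classifier $\mathrm{Cyc}_\ell$ calls an edge strong if and only if it lies on a cycle of $G_L$ of length at most $\ell$. It needs one breadth-first search per edge. We write $R_\ell$ for its risk.

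## 4 Theoretical Modeling

### 4.1 Graph Models

Fix $k\ge1$. For each *type* $j=1,\dots,k$, each of the $n$ nodes $v$ receives an independent uniform group index $\sigma_j(v)\in\{1,\dots,m\}$. Groups therefore have mean size $c=n/m$. Given the indices, we draw the following graphs, with all choices independent.

- For $j\ge1$, the graph $H_j$ contains each pair in a common type-$j$ group with probability $p=\lambda/c$.
- The graph $H_0$ contains each pair with no common group with probability $r=d/n$.

Put $G_S=H_1\cup\dots\cup H_k$, $G_L=G_S\cup H_0$, and $D=d+k\lambda$. The cases $k=1,2$ are the single and double planted models. Group sizes are random, as in the proofs and simulations of [14], and our lower bound uses this.

We let $n\to\infty$ under three standing assumptions.

- **(A1) Groups are sparse:** $c\to\infty$, $\lambda$ is bounded away from 0, and $\lambda^2=O(c)$.
- **(A2) Groups are numerous:** $\lambda+\ln(2+d)=o(\ln m)$.
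- **(A3) Weak ties dominate:** either $d/\lambda\to\infty$, or else $d\ge k\lambda$ and $\lambda^2=o(c)$.

The parameters of [14] are $c\sim\alpha\ln n$, $\lambda=\rho\sqrt c$ and $d=\ln n$. They satisfy all three assumptions for fixed $\alpha,\rho>0$.

### 4.2 Theoretical Analysis

Let $\theta=\theta(\lambda)$ be the largest solution of $1-\theta=e^{-\lambda\theta}$. Then $1-\theta^2\ge e^{-\lambda}$, and $1-\theta^2\sim2e^{-\lambda}$ as $\lambda\to\infty$. By passing to subsequences, we may assume in all proofs that $\lambda\to\lambda_0\in(0,\infty]$.

A pair is strong with probability $(1+o(1))k\lambda/n$. Hence the risk is $(1+o(1))\,n/(k\lambda)$ times the average probability that a pair $xy$ is a mislabeled edge.

We use two standard facts. Put $h(s)=s\ln s-s+1$.

**Chernoff bounds.** A binomial or Poisson variable of mean $\mu$ is at least $s\mu$ (for $s\ge1$), or at most $s\mu$ (for $s\le1$), with probability at most $e^{-\mu h(s)}$. In particular, it is at least $u$ with probability at most $(e\mu/u)^u$.

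**Distances** [3, Theorem 3.14]. Suppose $Np\to\lambda_0\in(1,\infty)$, and fix $\varepsilon>0$. Two given nodes of $G(N,p)$ are connected with probability tending to $\theta(\lambda_0)^2$. The probability that they are within distance $(1+\varepsilon)\ln N/\ln\lambda_0$ has the same limit.

#### 4.2.1 Arbitrary Classifiers

**Theorem 1.** *Under (A1)–(A3), $\;R^*\sim R^*_{\rm sup}\sim1-\theta(\lambda)^2$.*

We prove the lower bound on $R^*_{\rm sup}$ here. Section 4.2.2 gives an efficient matching upper bound in a range that includes [14], and the appendix proves the upper bound in full generality.

The idea is as follows. If deleting $xy$ cuts a small piece off its group, then that piece could belong to almost any other group. In that case $xy$ looks like a weak tie.

Fix a pair $xy$ and a large integer $M$. A supervised classifier sees $Z=(H_0-xy,\dots,H_k-xy)$. Let $Q_0$ be the event that $x$ and $y$ share no group. Let $Q_j$ be the event that they share their type-$j$ group and no other.

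Fix $j\ge 1$. Call a component of $H_j-xy$ *small* if it contains exactly one of $x,y$ and has at most $M$ nodes. When $\lambda_0=\infty$, we require it to have just one node. Let $T$ be the component of $x$ if that is small, and otherwise the component of $y$ if that is small. Let $z$ be the end of $xy$ outside $T$.

Let $n_b$ count the nodes outside $T$ with $\sigma_j=b$. Call the index $b$ *regular* if $|n_b-c|\le M\sqrt c$ and no edge of $H_0-xy$ joins $T$ to these nodes. Let $\mathcal E_j$ be the event that

- $T$ is defined, and $x,y$ share no group of a type other than $j$;
- $\sigma_j(z)$ is regular, as are at least $(1-1/M)m$ other indices.

**Lemma 1.** *For every function $f=f(Z)\ge0$,*
$$E[f;\mathcal E_j\cap Q_j]\le\frac Km\,E[f;Q_0],\qquad K=\frac{\exp(4M^2\lambda/\sqrt c+o(1))}{1-1/M}.$$

*Proof.* Condition on $Z$ and on all indices except the values of $\sigma_j$ on $T$. This information determines $\mathcal E_j$, which we assume holds. Since $T$ is connected in $H_j$, the function $\sigma_j$ takes a single value $b$ on $T$.

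The likelihood depends on $b$ only through the pairs $uv\ne xy$ with $u\in T$ and $v\notin T$. None of these pairs is in $H_j$. Putting $u$ and $v$ in the same type-$j$ group multiplies the likelihood of their pair by 0 if $uv\in H_0$. Otherwise the factor is $1-p$ if they share another group, and $(1-p)/(1-r)$ if they do not.

The conditional probability of $b$ is proportional to the product $w(b)$ of these factors. There are $|T|n_b$ of them, or one fewer if $b=\sigma_j(z)$. Since $p\to0$ and $rc=d/m\to0$, every regular $b$ satisfies
$$\bigl|\ln w(b)-|T|c\ln(1-p)\bigr|\le2M^2p\sqrt c+o(1).$$
As $p\sqrt c=\lambda/\sqrt c$, it follows that
$$w(\sigma_j(z))\le\frac Km\sum_{b\ne\sigma_j(z)}w(b).$$
The value $b=\sigma_j(z)$ gives $Q_j$, and every other value gives $Q_0$. Multiply by $f$ and take expectations. ∎

**Lemma 2.** *$P(\mathcal E_j\mid Q_j)\ge(1-\varepsilon_M-o(1))(1-\theta^2)$, where $\varepsilon_M\to0$ as $M\to\infty$.*

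*Proof.* Condition on $Q_j$. Given the indices and $H_j$, the expected number of weak ties meeting $T$ is at most $Md=o(m)$. With conditional probability $1-o(1)$, they therefore make at most $m/(4M)$ indices irregular. They cannot affect $\sigma_j(z)$, which is the index of $T$. It remains to control the existence of $T$ and the sizes $n_b$.

**$\lambda$ is bounded:** Explore the components of $x$ and $y$ in $H_j-xy$, stopping each once it exceeds $M$ nodes. The two explorations converge to independent Poisson($\lambda_0$) branching processes. So $T$ is defined with limiting probability $1-\theta_M^2$, where $\theta_M$ is the probability that such a process has more than $M$ nodes. As $M\to\infty$, we have $\theta_M\to\theta(\lambda_0)<1$.

Each $n_b$ is within $M+2$ of a $\mathrm{Bin}(n-2,1/m)$ variable. By Chebyshev's inequality, each index, including $\sigma_j(z)$, violates the size condition with probability $O(M^{-2})$. By Markov's inequality, more than $m/(2M)$ indices do so with probability $O(1/M)$.

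**$\lambda$ tends to infinity:** The node $x$ is isolated in $H_j-xy$ with probability $(1-\lambda/n)^{n-2}\sim e^{-\lambda}$. Given this event, the type-$j$ indices of the other $n-2$ nodes remain independent. Each equals $\sigma_j(x)$ with probability $(1-p)/(m-p)$, and equals any other given value with probability $1/(m-p)$.

Thus every $n_b$ has mean $c+O(\lambda)=c+O(\sqrt c)$ and variance $O(c)$. The same Chebyshev and Markov bounds therefore hold conditionally. The argument also applies to $y$. Both nodes are isolated with probability $e^{-2\lambda+O(1)}$, so
$$P(\mathcal E_j\mid Q_j)\ge\bigl(2-O(1/M)-o(1)\bigr)e^{-\lambda}.\qquad∎$$

*Proof of the lower bound in Theorem 1.* Let $f(Z)\in[0,1]$ be the probability that the classifier calls $xy$ strong when this edge is present. Given the indices, the status of $xy$ is independent of $Z$. Put $\beta=\min\{1,d/(kK\lambda)\}$. The probability of a mistake at $xy$ is at least
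$$\beta p\sum_{j=1}^kE[1-f;\mathcal E_j\cap Q_j]+rE[f;Q_0].$$
By Lemma 1, this is at least
$$\beta p\sum_{j=1}^kP(\mathcal E_j\cap Q_j)+\frac{d-\beta kK\lambda}{n}\,E[f;Q_0].$$
The last term is nonnegative, and $P(Q_j)\sim1/m$. Lemma 2 now gives
$$R^*_{\rm sup}\ge\beta\,(1-\varepsilon_M-o(1))(1-\theta^2).$$
If $d/\lambda\to\infty$, then $\beta=1$ eventually, because $K$ is bounded. In the other case of (A3), $\beta\ge1-1/M-o(1)$. Let $n\to\infty$ and then $M\to\infty$. ∎

#### 4.2.2 Cycle Classifiers

**Theorem 2.** *Suppose $\liminf\lambda>1$. Fix $\varepsilon>0$, and let $L=\lceil(1+\varepsilon)\ln c/\ln\lambda\rceil+3$. If $D^Le^\lambda=o(n)$, then $R_L\sim1-\theta^2$.*

The condition $D^Le^\lambda=o(n)$ holds whenever $c$ and $d$ are polylogarithmic in $n$. For constant $\lambda,d$ and $c=n^\gamma$, it holds with small $\varepsilon$ whenever $\lambda>D^\gamma$.

To describe cycles of fixed length, define
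$$I(a)=\min_{s,u\ge0}\{h(s)+h(u)+asu\}.$$
For $a>0$ we have $0<I(a)\le1-e^{-a}<1$. The upper bound comes from taking $s=e^{-a}$ and $u=1$.

**Theorem 3.** *Suppose $\lambda\to\infty$. Then $R_3\sim e^{-\lambda^2/c}$. For fixed $\ell\ge4$, put $a=\lambda^{\ell-2}/c$.*

1. *If $a\to a_0\in(0,\infty)$, then $R_\ell=e^{-(I(a_0)+o(1))\lambda}$.*
2. *If $a-\ln\lambda\to t\in(-\infty,\infty]$, then $R_\ell\sim2\exp(-\lambda+e^{-t})$.*
3. *$R_\ell\sim R^*$ if and only if $a-\ln\lambda\to\infty$.*

We first show that cycles which leave a group can be ignored. Let $\mathcal M_\ell$ be the event that $xy$ lies on no cycle of $H_1$ of length at most $\ell$. Put $\mu_\ell=P(\mathcal M_\ell\mid xy\in H_1)$.

**Lemma 3.** *If $\liminf\lambda>1$, then $R_\ell=(1+o(1))\mu_\ell+O(D^\ell/n)$, uniformly in $\ell\ge3$.*

*Proof.* Take a potential cycle through $xy$, and give each of its pairs a color in $\{0,\dots,k\}$. Call the coloring *mixed* unless all pairs have the same color $j\ge1$.

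In a mixed coloring, the pairs of each color $j\ge1$ form a forest. The required equalities of indices therefore have probability $1/m$ each, independently. So the probability that every pair lies in the graph of its color is at most a product with one factor $\lambda/n$ for each nonzero color and one factor $d/n$ for each zero. Summing over cycles and colorings, $xy$ lies on a mixed cycle of length at most $\ell$ with probability at most
$$\sum_{s=3}^{\ell}n^{s-2}(D/n)^s=O(D^\ell/n^2).$$

The pair $xy$ lies in two of the graphs $H_j$ with probability $O(D^2/n^2)$. Outside these two events, $\mathrm{Cyc}_\ell$ errs at $xy$ exactly when $xy\in H_j$ for some $j\ge1$ and $xy$ lies on no cycle of $H_j$ of length at most $\ell$. The error probability is thus $k\lambda\mu_\ell/n+O(D^\ell/n^2)$. ∎

Now let $\lambda\to\infty$, and condition on $xy\in H_1$. Let $S$ be the rest of the type-1 group of $x$ and $y$. Let $X,Y\subseteq S$ be their sets of $H_1$-neighbors, with sizes $A$ and $B$. Put $\eta=\lambda^{-1/3}$. For any $\ell\ge4$, possibly depending on $n$, put
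$$a=\lambda^{\ell-2}/c,\qquad a'=(1-3\eta)^{\ell-4}a.$$

**Lemma 4.** *Condition on $S,X,Y$ with $\bigl||S|-c\bigr|\le\eta c$, $X\cap Y=\emptyset$, $A\le B$ and $\lambda/10\le B\le3\lambda$. Uniformly in these sets, the probability of $\mathcal M_\ell$ is at most*
$$e^{-Ag(B)}+O(e^{-2\lambda}),\qquad g(B)=\min\{\sqrt\lambda/2,\ a'B/\lambda\}.\tag{1}$$
*If $\ell$ is fixed and $a=O(\ln\lambda)$, this probability equals*
$$e^{-A(aB/\lambda+o(1))}+O(e^{-2\lambda}).\tag{2}$$

*Proof.* Let $Y_0=Y,Y_1,\dots$ be the breadth-first layers from $Y$ in $H_1[S\setminus X]$, and let $W=Y_0\cup\dots\cup Y_{\ell-4}$. The event $\mathcal M_\ell$ holds exactly when $H_1$ has no edge between $X$ and $W$. Given $W$, this has probability $(1-p)^{A|W|}$.

Put $w=c/\sqrt\lambda$, which is $\Omega(\lambda^{3/2})$ by (A1). We claim that the following holds with probability $1-e^{-\Omega(\lambda^{4/3})}$:

- $|Y_{i+1}|=(1\pm3\eta)\lambda|Y_i|$ for as long as $\lambda|Y_i|\le w$;
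- the first layer with $\lambda|Y_i|>w$ is followed by a layer of size at least $w/2$.

Suppose that the layers up to $Y_i$ have grown as in the first statement. Together with $X$, they contain $O(\lambda+w)=o(\eta c)$ nodes. So $|Y_{i+1}|$ is binomial, with $(1\pm1.1\eta)c$ trials and success probability $1-(1-p)^{|Y_i|}$.

If $\lambda|Y_i|\le w$, then $p|Y_i|\le\lambda^{-1/2}$, and the mean is $(1\pm2\eta)\lambda|Y_i|$. The step fails with probability $e^{-\Omega(\eta^2\lambda|Y_i|)}$. Otherwise the mean is at least $(1-o(1))w$, and the step fails with probability $e^{-\Omega(w)}$. The layers start at size at least $\lambda/10$ and grow geometrically, so summing these probabilities proves the claim.

On the event of the claim,
$$|W|\ge\min\bigl\{w/2,\ B((1-3\eta)\lambda)^{\ell-4}\bigr\}.$$
Hence $p|W|\ge g(B)$, which gives (1).

Under the hypotheses of (2), $B\lambda^{\ell-4}=O(ac/\lambda)=o(w)$. All $\ell-4$ steps are then of the first kind, and $p|W|=(1+O(\eta))aB/\lambda$. Since $p=O(1/\lambda)$ and $\eta a\to0$, this gives (2). ∎

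**Lemma 5.** *Parts 1 and 2 of Theorem 3 hold with $\mu_\ell$ in place of $R_\ell$. If $\ell$ is fixed and $a-\ln\lambda\to-\infty$, then $e^\lambda\mu_\ell\to\infty$. Finally, $\mu_\ell\sim2e^{-\lambda}$ whenever $a'-\ln\lambda\to\infty$, even if $\ell$ grows.*

*Proof.* Put $\lambda'=\lambda(1-p)=\lambda-O(1)$, and let $\psi$ be the Poisson($\lambda'$) mass function. Independently, each of the other $n-2$ nodes lies in $X$ only, in $Y$ only, or in both, with probabilities $\lambda'/n$, $\lambda'/n$ and $\lambda p/n$. Since $\lambda^2=o(n)$, the multinomial formula gives, uniformly for $i,j\le3\lambda$,
$$P(X\cap Y=\emptyset,\ A=i,\ B=j)=(1+o(1))\,e^{-\lambda p}\psi(i)\psi(j).\tag{3}$$

The event $\mathcal M_\ell$ requires $X\cap Y=\emptyset$. Both $h(3)$ and $2h(1/10)$ exceed $1.2$. By Chernoff bounds and (3), the cases $\max(A,B)\notin[\lambda/10,3\lambda]$ therefore contribute $o(e^{-\lambda})$ to $\mu_\ell$. The event $\bigl||S|-c\bigr|>\eta c$ has probability $e^{-\Omega(\lambda^{4/3})}$. Up to $o(e^{-\lambda})$, we may thus sum Lemma 4 against (3), exchanging $x$ and $y$ when $A>B$.

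**$a$ tends to $a_0\in(0,\infty)$:** There are $O(\lambda^2)$ terms. By (2) and Stirling's formula, the term with $i=s\lambda$ and $j=u\lambda$ is
$$\exp\bigl(-\lambda[h(s)+h(u)+a_0su+o(1)]\bigr).$$
The largest term determines the exponent. A minimizer defining $I(a_0)$ lies in the range of summation, because $h(s)+h(u)>1$ outside that range. This proves part 1.

**$a'-\ln\lambda$ tends to $t\in(-\infty,\infty]$:** For fixed $\ell$, this follows from $a-\ln\lambda\to t$. For each $j$,
$$e^{-\lambda p}\sum_{i\ge0}\psi(i)e^{-ig(j)}=e^{-\lambda}\sum_{i\ge0}\frac{(\lambda'e^{-g(j)})^i}{i!}=\exp\bigl(-\lambda+\lambda'e^{-g(j)}\bigr).\tag{4}$$
For $j\ge\lambda/10$ we have $g(j)\ge(\ln\lambda)/11$. Hence the values of $j$ with $|j-\lambda|>\lambda/\ln^2\lambda$ contribute at most
$$\exp\bigl(-\lambda+\lambda^{10/11}-\Omega(\lambda/\ln^4\lambda)\bigr)=o(e^{-\lambda}).$$

The remaining values of $j$ have total $\psi$-mass $1-o(1)$, and $\lambda'e^{-g(j)}\to e^{-t}$ uniformly on them. For these $j$, restricting (4) to $i<j$ changes it by a factor $1-o(1)$. Adding the symmetric case gives
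$$\mu_\ell\le(2+o(1))\exp(-\lambda+e^{-t}).$$
For fixed $\ell$ and finite $t$, the same computation with (2) gives the matching lower bound. For $t=\infty$, the lower bound comes from the event that $A=0$ or $B=0$.

**$a-\ln\lambda$ tends to $-\infty$:** For every fixed $t$, we eventually have $a\le\ln\lambda+t$. Replacing $a$ by this larger value in (2) gives $\liminf e^\lambda\mu_\ell\ge2\exp(e^{-t})$. Let $t\to-\infty$. ∎

*Proof of Theorem 2.* The error term in Lemma 3 is $o(e^{-\lambda})=o(1-\theta^2)$, so it suffices to estimate $\mu_L$.

Suppose $\lambda_0<\infty$. The group of $x$ and $y$ has $(1+o(1))c$ nodes with high probability. The fact on distances gives $\mu_L\to1-\theta(\lambda_0)^2$, since deleting the pair $xy$ from $G(N,p)$ changes probabilities by at most $p\to0$.

Suppose $\lambda_0=\infty$. For large $n$ we have $((1-3\eta)\lambda)^{1+\varepsilon}\ge\lambda$, and so
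$$a'\ge((1-3\eta)\lambda)^{L-2}/c\ge\lambda/2.$$
Lemma 5 gives $\mu_L\sim2e^{-\lambda}$. ∎

*Proof of Theorem 3.* For fixed $\ell$, (A2) gives $D^\ell/n=o(e^{-\lambda})$. Also $\mu_3=(1-p^2/m)^{n-2}\sim e^{-\lambda^2/c}$. The claims now follow from Lemmas 3 and 5. For part 3, use Theorem 1 and pass to a subsequence on which $a-\ln\lambda$ converges in $[-\infty,\infty]$. ∎

Reweighting the cycle counts cannot improve Theorem 3. Consider any function of the numbers of cycles of lengths $3,\dots,\ell$ through an edge. If it calls the all-zero vector weak, the proof of Lemma 3 shows that its risk is at least $(1-o(1))R_\ell$. If it calls that vector strong, it mislabels almost every weak tie, and its risk is at least $1-o(1)$ by (A3).

The constant in the condition $d\ge k\lambda$ is sharp. Take constants $\lambda>1$ and $d<k\lambda$ in the range of Theorem 2, whose proof did not use (A3). Strong and weak ties each have an end of degree one with limiting probability $q=1-(1-e^{-D})^2$. The classifier $\mathrm{Cyc}_L$ calls all such edges weak. Calling them strong lowers the limiting risk to $1-\theta^2-q(1-d/(k\lambda))$.

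#### 4.2.3 Single and Double Planted Models

**Corollary 1.** *Fix $k\ge1$ and $\alpha,\rho>0$. Let $c\sim\alpha\ln n$, $p=\rho/\sqrt c$ and $r=(\ln n)/n$. Then*
$$R_3\to e^{-\rho^2},\qquad R_4=e^{-(I(\rho^2)+o(1))\rho\sqrt c},\qquad R_5\sim R^*\sim R^*_{\rm sup}\sim2e^{-\rho\sqrt c}.$$

*Proof.* Apply Theorems 1 and 3, with $a=\rho^2$ for $\ell=4$ and $a=\rho^2\lambda$ for $\ell=5$. ∎

At these parameters the maximum degree is $O(\ln n)$ with high probability, so $\mathrm{Cyc}_5$ runs in time $n(\ln n)^{O(1)}$.

## 5 Conclusion

In sparse planted models dominated by weak ties, the optimal error of strong tie detection is asymptotic to $1-\theta(\lambda)^2$, and training labels do not improve it. At the parameters of [14], squares make the error vanish, but a cycle classifier needs pentagons to reach the optimum. No further feature changes the leading term.

Two questions remain. We do not know the optimal error when strong ties outnumber weak ones. We also do not know how far polynomial-time optimality extends beyond Theorem 2, since the classifiers in the appendix use exhaustive computation.

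## References

[1] J. Bagrow, E. Bollt, and L. da F. Costa. Network structure revealed by short cycles. arXiv:cond-mat/0612502, 2006.

[2] J. Banks, C. Moore, J. Neeman, and P. Netrapalli. Information-theoretic thresholds for community detection in sparse networks. In *COLT*, 2016.

[3] B. Bollobás, S. Janson, and O. Riordan. The phase transition in inhomogeneous random graphs. *Random Structures and Algorithms*, 31, 2007.

[4] A. Carpentier, C. Giraud, and N. Verzelen. Phase transition for stochastic block model with more than $\sqrt n$ communities. arXiv:2509.15822, 2025.

[5] A. Carpentier, C. Giraud, and N. Verzelen. Phase transition for stochastic block model with more than $\sqrt n$ communities (II). arXiv:2511.21526, 2025.

[6] B. Chin, E. Mossel, Y. Sohn, and A. S. Wein. Stochastic block models with many communities and the Kesten–Stigum bound. In *COLT*, 2025.

[7] F. Chung and L. Lu. The small world phenomenon in hybrid power law graphs. In *Complex Networks*. Springer, 2004.

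[8] J. Ding, Y. Wu, J. Xu, and D. Yang. Consistent recovery threshold of hidden nearest neighbor graphs. arXiv:1911.08004, 2019.

[9] M. Gösgens and M. Dreveton. Recovering small communities in the planted partition model. arXiv:2504.01663, 2025.

[10] M. Granovetter. The strength of weak ties. *American Journal of Sociology*, 78, 1973.

[11] C. Méasson, A. Montanari, and R. Urbanke. Maxwell construction: The hidden bridge between iterative and maximum a posteriori decoding. *IEEE Trans. Inform. Theory*, 54, 2008.

[12] P. S. Park, J. E. Blumenstock, and M. W. Macy. The strength of long-range ties in population-scale social networks. *Science*, 362, 2018.

[13] F. Radicchi, C. Castellano, F. Cecconi, V. Loreto, and D. Parisi. Defining and identifying communities in networks. *Proc. Natl. Acad. Sci. USA*, 101, 2004.

[14] R. Rotabi, K. Kamath, J. Kleinberg, and A. Sharma. Detecting strong ties using network motifs. In *WWW Companion*, 2017. arXiv:1702.07390.

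[15] A. Y. Zhang and H. H. Zhou. Minimax rates of community detection in stochastic block models. *Annals of Statistics*, 44, 2016.

## 6 Appendix

We complete Theorem 1 by proving $R^*\le(1+o(1))(1-\theta^2)$ under (A1) and (A2) alone. If $\lambda_0\le1$, then $\theta\to0$, and it suffices to call every edge weak. Two cases remain.

### 6.1 Bounded Degree Inside Groups

Let $1<\lambda_0<\infty$. The label of an edge carries only $o(\ln m)$ units of information. Knowing that a pair shares a group, however, raises the logarithm of its probability of being a strong tie by about $\ln m$. We use this difference to show that the edge labels can be dispensed with.

For a pair $uv$, let $\xi_{uv}=\{j:uv\in H_j\}$, and let $\zeta_{uv}$ indicate that $\xi_{uv}\ne\emptyset$. Write $\mathsf H$ for entropy. Then
$$\mathsf H(\xi_{xy}\mid\zeta_{xy})=\sum_{F\ne\emptyset}P(\xi_{xy}=F)\ln\frac{P(\zeta_{xy}=1)}{P(\xi_{xy}=F)}.$$
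The term $F=\{0\}$ is at most $k\lambda/n$, because $\ln s\le s-1$. Each of the other $2^k-1$ possible values has probability at most $\lambda/n$, while $P(\zeta_{xy}=1)\le D/n$. Each therefore contributes at most $(\lambda/n)\ln(eD/\lambda)$. By (A2),
$$\mathsf H(\xi_{xy}\mid\zeta_{xy})=o((\ln m)/n).\tag{5}$$

List the pairs in any order. We have
$$\mathsf H(\xi_i\mid\zeta_{<i})\le\mathsf H(\zeta_i\mid\zeta_{<i})+\mathsf H(\xi_i\mid\zeta_i).$$
The chain rule and the inequality $\mathsf H(\zeta)\le\mathsf H(\xi)$ then give
$$\sum_i\bigl[\mathsf H(\xi_i\mid\zeta_{<i})-\mathsf H(\xi_i\mid\xi_{<i})\bigr]\le\binom n2\mathsf H(\xi_{xy}\mid\zeta_{xy}).\tag{6}$$

Let $\Pi$ contain each pair other than $xy$ independently with probability $t$. Let $J(t)$ be the mutual information between $\xi_{xy}$ and $\xi_\Pi$, given $(\Pi,\zeta_\Pi)$. Order the pairs by independent uniform times in $[0,1]$, and average (6). By symmetry and (5),
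$$\int_0^1J(t)\,dt=o((\ln m)/n).$$
Fix $\varepsilon>0$ with $(1-\varepsilon)\lambda_0>1$. Since $J\ge0$, we can choose $t\in[1-\varepsilon,1]$, depending on $n$, with $J(t)=o((\ln m)/n)$.

Put $\pi_j=P(xy\in H_j\mid\Pi,\zeta_\Pi)$. The classifier samples $\Pi$, and calls $xy$ strong if $\pi_j>p/\sqrt m$ for some $j\ge1$.

**$xy$ is weak:** Since $E\pi_j=p/m$, Markov's inequality bounds the probability of a false positive by $rk/\sqrt m=o(1/n)$.

**$xy$ is strong:** Let $C_j$ be the event that $H_j\cap\Pi$ contains a path from $x$ to $y$. On $C_j$, the data $(\Pi,\xi_\Pi)$ certify that $x$ and $y$ share their type-$j$ group. Hence $P(xy\in H_j\mid\Pi,\xi_\Pi)=p$ on this event.

The quantity $J(t)$ is the expected relative entropy of the law of $\xi_{xy}$ given $(\Pi,\xi_\Pi)$ with respect to its law given $(\Pi,\zeta_\Pi)$. The relative entropy of Bernoulli($p$) with respect to Bernoulli($\pi$) is at least $p\ln(p/\pi)-p$. Data processing therefore gives
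$$J(t)\ge\bigl(\tfrac12\ln m-1\bigr)\,p\,P\bigl(C_j,\ \pi_j\le p/\sqrt m\bigr).$$
So the probability that $xy\in H_j$, that $C_j$ holds, and that $xy$ is missed is $o(1/n)$.

By the fact on distances, the probability that $xy\in H_j$ and $C_j$ fails is at most
$$\frac\lambda n\Bigl(1-\theta\bigl((1-\varepsilon)\lambda_0\bigr)^2+o(1)\Bigr).$$
Sum over $j$ and let $\varepsilon\to0$. This gives $\limsup R^*\le1-\theta(\lambda_0)^2$. ∎

### 6.2 Growing Degree Inside Groups

Let $\lambda\to\infty$. As in the information-theoretic algorithms of [2, 6], we begin with an exhaustive search. Here it produces a short list of sets such that almost every group has a constant fraction of its nodes in one of them.

Fix the constants
$$\kappa=\frac1{100k},\qquad\delta=2\kappa e^{-3},\qquad\tau=\lceil6/\delta\rceil,\qquad\varepsilon=\tau^{-2}.$$
To classify $xy$, assign the other nodes independently and uniformly to three parts $V_1,V_2,V_3$. Call $U\subseteq V_s$ *dense* if $|U|\le c$ and $G_L[U]$ has a subgraph $F$ such that

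- $F$ has at least $\lambda c/40$ edges;
- every set $W$ of at most $\delta c$ nodes spans at most $\kappa\lambda|W|$ edges of $F$.

Using only $G_L[V_s]$, choose a maximal family $\mathcal U_s$ of dense sets whose pairwise intersections have size at most $\varepsilon c$. Call $xy$ strong if either of the following holds:

- $xy$ lies in a triangle;
- for some $s$ and some $U\in\mathcal U_s$, there are distinct nodes $u,v\notin V_s\cup\{x,y\}$ such that $u$ is adjacent to $x$, $v$ is adjacent to $y$, and each of $u,v$ has a neighbor in $U$.

**$xy$ is weak:** Let $\mathcal G_s$ be the event that no set of at most $c$ nodes of $V_s$ spans more than $\lambda c/100$ weak ties. For large $n$, a union bound and (A2) show that it fails with probability at most
$$(em)^c\left(\frac{50ed}{\lambda m}\right)^{\lambda c/100}\le\frac1m.$$
On $\mathcal G_s$, every dense set meets some group in more than $\delta c$ nodes. Otherwise its subgraph $F$ would have at most $k\kappa\lambda c+\lambda c/100=\lambda c/50$ edges.

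A group with at most $5c$ nodes is met in this way by fewer than $\tau$ members of $\mathcal U_s$. Indeed, $\tau$ such intersections would cover at least $\tau\delta c-\tau^2\varepsilon c/2>5c$ nodes. A group with $N>5c$ nodes is met in this way by at most $2^N$ members, since their intersections with it are distinct. Moreover,
$$E[2^N;N>5c]\le2^{-5c}E[4^N]\le(e^3/32)^c\le1.$$
Thus $E[|\mathcal U_s|;\mathcal G_s]\le km\tau$.

Condition on the parts, and on the indices and edges inside $V_s$. Fix $u',v'\in U$ and distinct $u,v\notin V_s\cup\{x,y\}$. The probability that $xy\in H_0$ and that $u'u,\,ux,\,v'v,\,vy$ are all edges is at most $r(D/n)^4$. To see this, color the four pairs as in Lemma 3, and expose the indices of $u,x,v,y$ in that order.

There are at most $|\mathcal U_s|c^2n^2$ choices of $U,u',v',u,v$. Including triangles and failures of $\mathcal G_s$, a false positive has probability
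$$O\bigl(rD^4/m+D^3/n^2\bigr).$$
By (A2), this contributes $O(D^5/m)=o(e^{-\lambda})$ to the risk.

**$xy$ is strong:** By symmetry, condition on $xy\in H_1$. Let $S$ be the rest of the type-1 group of $x$ and $y$, and let $S_s=S\cap V_s$. With probability $1-e^{-\Omega(c)}$, each $S_s$ has between $c/4$ and $c/2$ nodes and spans at least $\lambda c/40$ edges of $H_1$.

Given such a size, the probability that $F=H_1[S_s]$ violates the second condition for a dense set is at most
$$\sum_{2\kappa\lambda\le w\le\delta c}\left[\frac{ec}{w}\left(\frac{ew}{2\kappa c}\right)^{\kappa\lambda}\right]^w=e^{-\Omega(\lambda^2)}.$$
Here smaller sets have too few pairs to violate the condition. Each bracket is at most $e^{-\kappa\lambda}$ for large $n$, because $ew/(2\kappa c)\le e^{-2}$.

Since $c=\Omega(\lambda^2)$, all three sets $S_s$ are dense except with probability $o(e^{-\lambda})$. When they are, maximality provides sets $U_s\in\mathcal U_s$ with $|U_s\cap S|>\varepsilon c$.

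Condition on the parts, all indices, and the edges inside the parts, and fix such sets $U_s$. Call $u\in S$ *anchored* if it has an $H_1$-edge to $U_s\cap S$ for both parts $V_s$ that do not contain $u$. A node fails to be anchored with probability at most $2e^{-\varepsilon\lambda}$. These failures are independent for nodes in the same part, and they are independent of the edges at $x$ and $y$.

If $x$ has $A$ neighbors in $S$ in the graph $H_1$, then at least $A/3$ of them lie in one part. So none of them is anchored with conditional probability at most $z^A$, where $z=(2e^{-\varepsilon\lambda})^{1/3}$. Given only $xy\in H_1$, the variable $A$ is $\mathrm{Bin}(n-2,\lambda/n)$, and hence
$$E[z^A]=\bigl(1-\lambda(1-z)/n\bigr)^{n-2}\sim e^{-\lambda}.$$
The same bound holds for $y$.

Finally, suppose that $x$ and $y$ have anchored neighbors $u$ and $v$. If $u=v$, then $xy$ lies in a triangle. Otherwise some part $V_s$ contains neither $u$ nor $v$, and both have neighbors in $U_s$. In either case $xy$ is called strong.

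A strong tie is therefore missed with probability at most $(2+o(1))e^{-\lambda}$. This completes the proof of Theorem 1. ∎
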